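\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{exam}[theorem]{Example}
\newtheorem{assump}{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathbf I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\lel}{\lessapprox}

\begin{document}
\title{Exact minimax risk in additive inverse regression models with many components and correlated errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hildebrandt, Bissantz and Dette (2014) studied additivity as a remedy for the curse of dimensionality in inverse regression with convolution-type operators. We determine how far this remedy goes. For a uniform random design and periodic Sobolev signals we derive the exact asymptotic minimax risk of any group of components. The number $m$ of components may grow almost as fast as the sample size $n$, and the errors have a general covariance matrix. For $m\ge2$ univariate components of smoothness $s$ and ill-posedness $\beta$, and ARMA errors, a component can be estimated as well as if the others were known if and only if the moving average polynomial has no unit root and $m=o(n^{2(s+\beta)/(2(s+\beta)+1)})$. Far beyond this threshold the risk is an explicit multiple of $(m/n)^{2s}$, whatever the error process. With a unit root, even one additional component can change the rate, and blurring it makes the first component easier to recover.
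\end{abstract}

Mathematical subject codes: primary, 62G08; secondary, 62C20, 62G20, 60B20

\section{Introduction}

In astronomy, microscopy and many other fields the object of interest is recorded only after it has been smoothed by an instrument [see Cavalier (2008) for the statistical background]. This paper is concerned with the resulting inverse regression model
\begin{equation}\label{model}
Y_t=g(\mathbf X_t)+\varepsilon_t,\qquad g(\mathbf x)=\int_{\mathbb R^d}\theta(\mathbf x-\mathbf z)\,\psi(d\mathbf z),\qquad t=1,\dots,n,
\end{equation}
where $\psi$ is a known probability distribution and the signal is additive,
\begin{equation}\label{add}
\theta(\mathbf x)=\theta_0+\sum_{j=1}^m\theta_j(\mathbf x_{I_j}).
\end{equation}
Here $I_1,\dots,I_m$ is a partition of $\{1,\dots,d\}$ into blocks of sizes $d_j$. Hildebrandt et al.\ (2014) constructed estimators in this model and proved their asymptotic normality, also for moving average errors. Bissantz et al.\ (2013) reached univariate rates by smooth backfitting, and Klemel\"a and Mammen (2010) obtained minimax rates in a white noise version.

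The benchmark for such results is the \emph{oracle property}: each component can be estimated with the same asymptotic minimax risk as if all others were known. In direct regression with independent errors and fixed $m$ it was established by Horowitz et al.\ (2006). For a growing number of components we refer to Gregory et al.\ (2021), who assume sparsity, and to Jirak et al.\ (2026) and Ferrere et al.\ (2026). Dependent errors under a random design were studied by Yang (2001) and Kulik and Raimondo (2009), who showed that even long memory need not change the rate. Yang's lower bound covers covariance matrices whose inverse has a trace of order $n$. Xiao et al.\ (2003) and Linton and Mammen (2008) showed that correlation can be used to reduce the asymptotic variance.

Our purpose is to compute exactly how much the components interfere with each other, and thereby to find where the oracle property ends and what replaces it. The mechanism is the following. Under a random design, the part of $g$ that cannot be recovered acts like additional white noise. If this part has variance $r$ and the errors have covariance matrix $\Sigma$, the data are as informative as a white noise model with sample size
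\begin{equation}\label{calN}
\cN(r)=\tr(\Sigma+r\Id)^{-1}.
\end{equation}
This sample size in turn determines $r$. Theorem \ref{main} shows that the minimax risk is asymptotically equal to the largest Bayes risk compatible with this relation. It has three consequences which, to our knowledge, are new.

Firstly, the curse of dimensionality returns at a sharp threshold, even for independent errors. We obtain the risk, including its constant, below, at and above the threshold, up to $m=n^{1-c}$. Once $m$ grows like a power of $n$, the formula holds for every covariance matrix with trace $O(n)$, including $\Sigma=0$. Secondly, a unit root in the error process destroys the oracle property already for $m=2$. The rate for one component then depends on the smoothness and on the blur of the others. Thirdly, when the components interfere and the problem is ill-posed, the risk of the whole signal is strictly smaller than the sum of the componentwise minimax risks.

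Several ideas in the proofs come from elsewhere. The passage from minimax risk to Gaussian priors is due to Pinsker (1980). Pathak et al.\ (2024) used it to characterize minimax risks under random operators up to constants. Self-consistent noise levels are familiar from the linear model with i.i.d.\ Gaussian or similar entries [Tse and Hanly (1999), Donoho et al.\ (2011), Dicker (2016)]. The equations in Lemma \ref{stein} are those of a separable covariance matrix [Paul and Silverstein (2009), Atanasov et al.\ (2024)], and the principle that they persist for sums of small independent matrices is developed in Brailovskaya and van Handel (2024). The additional difficulty here is that the equations are needed for Fourier features, for a possibly singular $\Sigma$, for each single coordinate, and uniformly over all priors.

Section \ref{sec2} describes the setting and the estimator. Section \ref{sec3} contains the main theorem and the case of many components. ARMA errors are treated in Section \ref{sec4}, and the proofs are collected in Section \ref{sec5}.

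\section{Preliminaries}\label{sec2}

The predictors $\mathbf X_1,\dots,\mathbf X_n$ are independent and uniform on $[0,1]^d$. The error vector is independent of them and is centered Gaussian with a known, possibly singular, covariance matrix $\Sigma$. The signal has period one in each coordinate. The quantities $m,d,\psi$ and $\Sigma$ may depend on $n$.

Let $\Lambda_j$ be the set of nonzero $k\in\mathbb Z^d$ that vanish outside $I_j$, and let $\Lambda=\bigcup_j\Lambda_j$. The parameter space $\Theta$ consists of all real signals \eqref{add} with $|\theta_0|\le L_0$ and
\[
\theta_j=\sum_{k\in\Lambda_j}\vartheta_ke^{2\pi i\langle k,\cdot\rangle},\qquad \sum_{k\in\Lambda_j}\|k\|^{2s_j}|\vartheta_k|^2\le L_j^2\qquad(j=1,\dots,m).
\]
For a nonempty set $J\subset\{1,\dots,m\}$, which may depend on $n$, the minimax risk is
\[
R_n(J)=\inf_{\hat\theta}\sup_{\theta\in\Theta}E\sum_{j\in J}\|\hat\theta_j-\theta_j\|_{L^2}^2 .
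\]
We write $R_n(j)$ if $J=\{j\}$. The oracle risk $R_n^{or}(j)$ is the risk when all $\theta_l$ with $l\ge1$, $l\neq j$ are known. It is the minimax risk in the model with the single component $\theta_j$. The oracle property means $R_n(j)/R_n^{or}(j)\to1$.

\subsection{Bayes risks in the white noise model}

We expand $g$ in the real orthonormal system $\varphi_k=\cos(2\pi\langle k,\cdot\rangle)+\sin(2\pi\langle k,\cdot\rangle)$, so that $g=\theta_0+\sum_{k\in\Lambda}\gamma_k\varphi_k$. Let $\Phi_\psi$ be the Fourier transform of $\psi$ and put
\[
w_k=|\Phi_\psi(2\pi k)|^{-2},\qquad a_k=w_k\|k\|^{2s_j}/L_j^2\qquad(k\in\Lambda_j).
\]
The loss for the $j$th component is then $\sum_{k\in\Lambda_j}w_k(\hat\gamma_k-\gamma_k)^2$, and the constraint is $\sum_{k\in\Lambda_j}a_k\gamma_k^2\le1$. Define
\[
\cT=\Big\{\tau\in[0,\infty)^\Lambda:\ \sum_{k\in\Lambda_j}a_k\tau_k\le1\text{ for all }j\Big\},
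\]
\[
p(\tau,N)=\sum_{k\in\Lambda}\frac{\tau_k}{1+N\tau_k},\qquad P_J(\tau,N)=\sum_{j\in J}\sum_{k\in\Lambda_j}\frac{w_k\tau_k}{1+N\tau_k}.
\]
If each $\gamma_k$ has a centered normal prior with variance $\tau_k$ and is observed with noise variance $1/N$, these are the Bayes risks for $g$ and for $(\theta_j)_{j\in J}$. We also need the linear minimax risks for the $j$th components of $\theta$ and $g$,
\[
\pi_j(N)=\max_{\tau\in\cT}\sum_{k\in\Lambda_j}\frac{w_k\tau_k}{1+N\tau_k},\qquad \bar\pi_j(N)=\max_{\tau\in\cT}\sum_{k\in\Lambda_j}\frac{\tau_k}{1+N\tau_k}.
\]
They are attained by Pinsker's filters $(1-\lambda\sqrt{a_k/w_k})_+$ and $(1-\bar\lambda\sqrt{a_k})_+$ for suitable $\lambda,\bar\lambda>0$ [see Tsybakov (2009), Chapter 3].

\subsection{Technical assumptions}

We write $x\sim y$ if $x/y\to1$, and $x\asymp y$ if $x/y$ stays between two positive constants.

\begin{assump}\label{A1}{\rm
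There is a constant $c_0$, not depending on $n$ or $j$, such that $d_j,s_j,s_j^{-1},L_j,L_j^{-1}\le c_0$ and, for some $\beta_j\in[0,c_0]$,
\[
c_0^{-1}\|k\|^{-\beta_j}\le|\Phi_\psi(2\pi k)|\le c_0\|k\|^{-\beta_j}\qquad(k\in\Lambda_j).
\]}
\end{assump}

Only the marginals of $\psi$ enter this condition. Put $\alpha_j=(s_j+\beta_j)/d_j$. The \emph{effective sample size} $N_n$ is the solution of
\begin{equation}\label{Nn}
N=\cN(r(N)),\qquad r(N)=\sum_{j=1}^mN^{-2\alpha_j/(2\alpha_j+1)}.
\end{equation}
It exists and is unique, because $\cN(r(N))/N$ is the ratio of the positive nonincreasing function $r(N)\cN(r(N))$ and the function $Nr(N)$, which increases strictly from $0$ to $\infty$. We set
\[
K_j=N_n^{1/(2\alpha_j+1)},\qquad K=\sum_{j=1}^mK_j,\qquad r_n=r(N_n)=K/N_n .
\]

\begin{assump}\label{A2}{\rm
For some $\kappa>0$ and all large $n$,
\[
N_n\ge n^\kappa,\qquad \Delta_n:=\frac{\max_jK_j}{N_n}\,\max_t\big[(\Sigma+r_n\Id)^{-1}\big]_{tt}\le n^{-\kappa}.
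\]}
\end{assump}

The second condition says that no single coordinate block of a single observation is influential. The next lemma shows that it is mild.

\begin{lemma}\label{suff}
Let Assumption \ref{A1} hold, and let $m\le n^{1-c}$ and $\tr\Sigma\le Cn$ for some $c,C>0$. Then Assumption \ref{A2} holds in each of the following cases.
\begin{enumerate}
\item[{\rm(A)}] The errors are stationary with a fixed spectral density $f$, and $f^{-c}$ is integrable.
\item[{\rm(B)}] All $\alpha_j$ are equal and $m\ge n^c$. No further condition on $\Sigma$ is needed.
\end{enumerate}
\end{lemma}

Case (A) contains all ARMA and fractional ARIMA processes that are stationary, whether invertible or not.

\subsection{The estimator}\label{est}

Keep the frequencies $k\in\Lambda$ with $\|k\|\le n^{D_0}$, where $D_0$ is a sufficiently large constant, and let $\mathbf F=(\varphi_k(\mathbf X_t))_{t,k}$. For $T=\operatorname{diag}(\tau_k)$ and a positive definite matrix $S$ put
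\[
\Gamma(\tau,S)=T^{1/2}\big(\Id+T^{1/2}\mathbf F^\top S^{-1}\mathbf FT^{1/2}\big)^{-1}T^{1/2}.
\]
This is the posterior covariance of $\gamma$ when the prior and the noise are centered Gaussian with covariances $T$ and $S$. Let $W$ be diagonal with entries $w_k$ for $k\in\bigcup_{j\in J}\Lambda_j$ and $0$ otherwise. Let $\mathbf 1=(1,\dots,1)^\top$ and
\[
S_n=\Sigma+\frac{r_n}{\log n}\,\Id+L_0^2\,\mathbf 1\mathbf 1^\top,\qquad \mathcal B_n(\tau)=E\tr W\Gamma(\tau,S_n).
\]
Choose $\tau^*$ to maximize $\mathcal B_n$ over those $\tau\in\cT$ that are supported on the retained frequencies and satisfy $\tau_k=\tau_{-k}$. Our estimator is the penalized generalized least squares fit
\begin{equation}\label{gls}
\hat\gamma=T^*\mathbf F^\top(S_n+\mathbf FT^*\mathbf F^\top)^{-1}\mathbf Y,\qquad T^*=\operatorname{diag}(\tau_k^*),
\end{equation}
followed by deconvolution of each fitted component.

\section{Asymptotic properties}\label{sec3}

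\subsection{The exact minimax risk}

The following theorem is the main result of the paper.

\begin{theorem}\label{main}
Under Assumptions \ref{A1} and \ref{A2} we have $R_n(J)\sim V_n(J)$, where
\begin{equation}\label{V}
V_n(J)=\sup\big\{P_J(\tau,N):\ \tau\in\cT\setminus\{0\},\ N\ge\cN(p(\tau,N))\big\}.
\end{equation}
Moreover,
\begin{equation}\label{rate}
V_n(J)\asymp\sum_{j\in J}N_n^{-2s_j/(2s_j+2\beta_j+d_j)}.
\end{equation}
The maximal risk of the estimator \eqref{gls} is $(1+o(1))V_n(J)$ for every centered error distribution with covariance matrix $\Sigma$.
\end{theorem}

In \eqref{V} the prior serves two purposes. It makes the components in $J$ hard to recover, and it lowers $N$ by making $g$ hard to recover. Often the two purposes do not compete. Let $N^*$ be the unique solution of
\begin{equation}\label{Nstar}
N=\cN\Big(\sum_{j=1}^m\bar\pi_j(N)\Big).
\end{equation}

\begin{cor}\label{dec}
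Under Assumptions \ref{A1} and \ref{A2}, $R_n(J)\le(1+o(1))\sum_{j\in J}\pi_j(N^*)$. Asymptotic equality holds if
\begin{enumerate}
\item[{\rm(A)}] $\sum_{j\in J}K_j=o(K)$, or
\item[{\rm(B)}] $\cN(\lambda r_n)\sim\cN(r_n)$ for every fixed $\lambda>0$.
\end{enumerate}
\end{cor}

\subsection{Many components}

We call the model \emph{homogeneous} if $d_j=1$, $s_j=s$, $L_j=L$, all marginals of $\psi$ equal a fixed distribution $\psi_1$, and $m\le n^{1-c}$ for some $c>0$. We also require $0<|\Phi_{\psi_1}(2\pi k)|\sim b|k|^{-\beta}$ as $|k|\to\infty$. Put
\[
\alpha=s+\beta,\qquad \varrho=\frac{2\alpha}{2\alpha+1}.
\]
Inserting Pinsker's filters gives $\pi_j(N)\sim PN^{-2s/(2\alpha+1)}$ and $\bar\pi_j(N)\sim\bar PN^{-\varrho}$ as $N\to\infty$, where
\[
P=\frac{L^2(2\alpha+1)}{2\beta+1}\Big(\frac{2s}{b^2L^2(2\alpha+1)(s+2\beta+1)}\Big)^{\frac{2s}{2\alpha+1}},
\]
\[
\bar P=\big(b^2L^2(2\alpha+1)\big)^{1-\varrho}\Big(\frac{2\alpha}{\alpha+1}\Big)^{\varrho}.
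\]

\begin{cor}\label{many}
In the homogeneous model, suppose that either $\Sigma=\sigma^2\Id$ with fixed $\sigma>0$, or $m\ge n^c$ and $\Sigma$ is any covariance matrix with $\tr\Sigma\le Cn$. Then
\[
R_n(j)\sim PN^{-2s/(2\alpha+1)},\qquad\text{where } N\text{ solves }\ N=\tr\big(\Sigma+m\bar PN^{-\varrho}\,\Id\big)^{-1}.
\]
For $\Sigma=\sigma^2\Id$ this equation reads
\begin{equation}\label{iid}
\sigma^2N+m\bar P\,N^{1/(2\alpha+1)}=n .
\end{equation}
\end{cor}

\begin{rem}{\rm
(1) By \eqref{iid}, the oracle property holds for independent errors exactly when $m=o(n^\varrho)$. If $m/n^\varrho\to\infty$, then $R_n(j)\sim P(m\bar P/n)^{2s}$, which is also the risk for noiseless data. The threshold $n^\varrho$ increases with the ill-posedness $\beta$.

(2) Marginal integration treats the other components as noise. Its coefficient estimates $n^{-1}\sum_tY_t\varphi_k(\mathbf X_t)$ have a worst-case variance of order at least $m/n$. For independent errors, \eqref{iid} shows that the attainable order is $\max\{1/n,(m/n)^{2\alpha+1}\}$.

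(3) Periodicity of the signal, the uniform design and knowledge of $\Sigma$ are used in the proofs. We make no claim about exact constants without them.}
\end{rem}

\section{Dependent data}\label{sec4}

Let the errors form a fixed stationary ARMA process with spectral density $f$, normalized by $\operatorname{Cov}(\varepsilon_t,\varepsilon_{t+h})=(2\pi)^{-1}\int_{-\pi}^\pi e^{ih\lambda}f(\lambda)\,d\lambda$. Define
\[
\cI(r)=\frac1{2\pi}\int_{-\pi}^\pi\frac{d\lambda}{f(\lambda)+r}.
\]
Let $\mu$ be the largest multiplicity of a root of the moving average polynomial on the unit circle. If there is no such root we set $\mu=1/2$. In both cases
\begin{equation}\label{regvar}
\cI(r)\sim A\,r^{1/(2\mu)-1}\qquad(r\to0).
\end{equation}
For $\mu=1/2$ the constant $1/A$ is the harmonic mean of $f$. For $\mu\ge1$ we have $A=\sum_ic_i^{-1/(2\mu)}/(2\mu\sin(\pi/(2\mu)))$, where the sum runs over the points $\omega_i\in(-\pi,\pi]$ at which $f(\lambda)\sim c_i|\lambda-\omega_i|^{2\mu}$.

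\begin{theorem}\label{arma}
Consider the homogeneous model with ARMA errors.
\begin{enumerate}
\item[{\rm(1)}] $R_n(j)\asymp\big(m^{2\mu-1}/n^{2\mu}\big)^{s/(\mu+\alpha)}+(m/n)^{2s}$.
\item[{\rm(2)}] If $m\to\infty$ or $\mu=1/2$, then $R_n(j)\sim PN^{-2s/(2\alpha+1)}$, where $N$ solves $N=n\,\cI(m\bar PN^{-\varrho})$. In particular,
\[
R_n(j)\sim\begin{cases}P\big((m\bar P)^{2\mu-1}/(An)^{2\mu}\big)^{s/(\mu+\alpha)}&\text{if }m/n^\varrho\to0,\\[2pt] P(m\bar P/n)^{2s}&\text{if }m/n^\varrho\to\infty.\end{cases}
\]
\item[{\rm(3)}] For $m\ge2$, the oracle property holds if and only if there is no unit root and $m=o(n^\varrho)$.
\item[{\rm(4)}] Suppose that $\beta>0$, that $m\to\infty$, and that $\mu\ge1$ or $\liminf m/n^\varrho>0$. Then
\[
\limsup_{n\to\infty}\ R_n(\{1,\dots,m\})\Big/\sum_{j=1}^mR_n(j)<1 .
\]
\end{enumerate}
\end{theorem}

If the components differ, the loss against the oracle is a power of $n$ even for fixed $m$.

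\begin{theorem}\label{hetero}
Let $m$, $\psi$ and all parameters be fixed, let Assumption \ref{A1} hold, and let the errors be ARMA. With $\alpha_*=\min_l\alpha_l$,
\[
R_n(j)\asymp n^{-\frac{\mu(2\alpha_*+1)}{\mu+\alpha_*}\cdot\frac{2s_j}{2s_j+2\beta_j+d_j}} .
\]
The same relation holds for $R_n^{or}(j)$ with $\alpha_j$ in place of $\alpha_*$. If $\mu\ge1$ and $\alpha_j>\alpha_*$, the two exponents differ.
\end{theorem}

\begin{exam}{\rm
Let $d=m=2$, $s_1=2$ and $s_2=1$, and let $\psi$ be the product Laplace distribution used by Hildebrandt et al.\ (2014), so that $\beta_1=\beta_2=2$. For independent errors $R_n(1)\asymp n^{-4/9}$. For $\varepsilon_t=Z_t-Z_{t-1}$ with white noise $Z_t$, the oracle risk is of order $n^{-4/5}$, whereas $R_n(1)\asymp n^{-7/9}$. If the blur in the \emph{second} coordinate is removed, the risk for the \emph{first} component deteriorates to $n^{-2/3}$.}
\end{exam}

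\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Atanasov, A., Zavatone-Veth, J.\,A. and Pehlevan, C. (2024). Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607.
\item Bissantz, N., Dette, H. and Hildebrandt, T. (2013). Smooth backfitting in additive inverse regression. arXiv:1311.0834.
\item Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 1734--1838.
\item Cavalier, L. (2008). Nonparametric statistical inverse problems. \emph{Inverse Problems} 24, 034004.
\item de la Pe\~na, V.\,H. and Montgomery-Smith, S.\,J. (1995). Decoupling inequalities for the tail probabilities of multivariate $U$-statistics. \emph{Ann. Probab.} 23, 806--816.
\item Dicker, L.\,H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli} 22, 1--37.
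\item Donoho, D.\,L., Maleki, A. and Montanari, A. (2011). The noise-sensitivity phase transition in compressed sensing. \emph{IEEE Trans. Inform. Theory} 57, 6920--6941.
\item Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.
\item Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. \emph{Ann. Statist.} 49, 1514--1536.
\item Hildebrandt, T., Bissantz, N. and Dette, H. (2014). Additive inverse regression models with convolution-type operators. \emph{Electron. J. Stat.} 8, 1--40.
\item Horowitz, J., Klemel\"a, J. and Mammen, E. (2006). Optimal estimation in additive regression models. \emph{Bernoulli} 12, 271--298.
\item Jirak, M., Meister, A. and Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.
\item Klemel\"a, J. and Mammen, E. (2010). Empirical risk minimization in inverse problems. \emph{Ann. Statist.} 38, 482--511.
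\item Kulik, R. and Raimondo, M. (2009). Wavelet regression in random design with heteroscedastic dependent errors. \emph{Ann. Statist.} 37, 3396--3430.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.
\item Linton, O.\,B. and Mammen, E. (2008). Nonparametric transformation to white noise. \emph{J. Econometrics} 142, 241--264.
\item Pathak, R., Wainwright, M.\,J. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.} 52; arXiv:2303.12613.
\item Paul, D. and Silverstein, J.\,W. (2009). No eigenvalues outside the support of the limiting empirical spectral distribution of a separable covariance matrix. \emph{J. Multivariate Anal.} 100, 37--57.
\item Pinsker, M.\,S. (1980). Optimal filtering of square integrable signals in Gaussian white noise. \emph{Probl. Inf. Transm.} 16, 120--133.
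\item Tropp, J.\,A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\item Tse, D.\,N.\,C. and Hanly, S.\,V. (1999). Linear multiuser receivers: effective interference, effective bandwidth and user capacity. \emph{IEEE Trans. Inform. Theory} 45, 641--657.
\item Tsybakov, A.\,B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Xiao, Z., Linton, O.\,B., Carroll, R.\,J. and Mammen, E. (2003). More efficient local polynomial estimation in nonparametric regression with autocorrelated errors. \emph{J. Amer. Statist. Assoc.} 98, 980--992.
\item Yang, Y. (2001). Nonparametric regression with dependent errors. \emph{Bernoulli} 7, 633--655.
\end{list}}

\section{Appendix}\label{sec5}

Throughout, $n$ is large, $\ell=\log n$, and $c,C$ are positive constants that may change from line to line. We write $x\lel y$ if $x\le\ell^Cy$. An event holds \emph{with high probability} if its complement has probability at most $n^{-D}$, where $D$ can be made as large as we wish by enlarging the constants. Matrix norms are operator norms, and $\|\cdot\|_F$ is the Frobenius norm. For $k\in\Lambda_j$ put $|k|=\|k\|^{d_j}$, and let $R^*$ denote the right-hand side of \eqref{rate}. We use the following elementary facts.

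\begin{enumerate}
\item[(F1)] $\cN(r)$ decreases and $r\cN(r)$ is nondecreasing in $r$. In matrix form, $(\Sigma+r\Id)^{-1}\preceq\lambda(\Sigma+\lambda r\Id)^{-1}$ for $\lambda\ge1$.
\item[(F2)] $p(\tau,N)$ decreases and $Np(\tau,N)$ increases in $N$, and $p(\tau/\lambda,\lambda N)=p(\tau,N)/\lambda$. The same holds for $P_J$.
\item[(F3)] The number of $k\in\Lambda_j$ with $|k|\le x$ is at most $Cx$, and at least $cx$ if $x\ge1$. Also $a_k\asymp|k|^{2\alpha_j}$ and $w_k\asymp|k|^{2\beta_j/d_j}$. Hence, for $\tau\in\cT$,
\[
\sum_{k\in\Lambda_j,|k|>x}\tau_k\le Cx^{-2\alpha_j},\qquad\sum_{k\in\Lambda_j,|k|>x}w_k\tau_k\le Cx^{-2s_j/d_j}.
\]
\item[(F4)] Splitting the sums at $x=N^{1/(2\alpha_j+1)}$ gives, for all $N>0$,
\[
\bar\pi_j(N)\le CN^{-2\alpha_j/(2\alpha_j+1)},\qquad \pi_j(N)\le CN^{-2s_j/(2s_j+2\beta_j+d_j)}.
\]
\item[(F5)] Under Assumption \ref{A2}, $n^c\le K_j\le K=r_n\cN(r_n)\le n$. So $m\le n$, and $N_n$, $r_n$, $R^*$ lie between $n^{-C}$ and $n^C$. Note also that $K_j^{-2\alpha_j}=K_j/N_n$.
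\end{enumerate}

We first show that \eqref{V} is stable under perturbations. For real $\delta$ call a pair $(\tau,N)\in\cT\times(0,\infty)$ \emph{$\delta$-admissible} if
\[
p(\tau,N)+\delta r_n>0\qquad\text{and}\qquad(1+\delta)N\ge\cN\big(p(\tau,N)+\delta r_n\big).
\]
Let $V(\delta)$ be the supremum of $P_J$ over these pairs. It is nondecreasing in $\delta$, and $V(0)=V_n(J)$.

\begin{lemma}\label{stab}
There is a constant $\delta_0>0$ such that the following holds for $|\delta|\le\delta_0$.
\begin{enumerate}
\item[{\rm(i)}] Every $\delta$-admissible pair has $N\ge cN_n$.
\item[{\rm(ii)}] $V(\delta)\asymp R^*$. Every $\delta$-admissible pair with $P_J\ge V(\delta)/2$ has $N\le CN_n$.
\item[{\rm(iii)}] $|V(\delta)/V(0)-1|\le C|\delta|$.
\end{enumerate}
\end{lemma}

\textbf{Proof:} (i) Let $N=\lambda N_n$ with $\lambda\le1$, and let $e_+<1$ be a constant bounding all $2\alpha_j/(2\alpha_j+1)$. By (F4), $p+\delta r_n\le C\lambda^{-e_+}r_n$. Admissibility and (F1) give $2\lambda N_n\ge N_n\lambda^{e_+}/C$, so $\lambda\ge c$.

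(ii) The upper bound follows from (i) and (F4). For the lower bound put $\tau_k^\circ=c_1/N_n$ on the $\lceil8K_j\rceil$ lowest frequencies of each $\Lambda_j$, and put $N^\circ=N_n/c_1$. For a small constant $c_1$ we have $\tau^\circ\in\cT$ and $4c_1r_n\le p(\tau^\circ,N^\circ)\le r_n$. If $\delta_0\le\min(2c_1,1/2)$, then
\[
\cN\big(p(\tau^\circ,N^\circ)-\delta_0r_n\big)\le\cN(2c_1r_n)\le N^\circ/2 .
\]
So the pair is $(-\delta_0)$-admissible, and $P_J(\tau^\circ,N^\circ)\ge cR^*$. The last assertion follows from (F4).

(iii) Let $\delta>0$ and let $(\tau,N)$ be $\delta$-admissible with $N\asymp N_n$. Put $N'=N(1+\delta)/(1-\delta)$. By (F2) and (F4),
\[
p(\tau,N')\ge p(\tau,N)-C\delta r_n,\qquad P_J(\tau,N')\ge(1-2\delta)P_J(\tau,N).
\]
By (F3), at most $CK_j$ indices $k\in\Lambda_j$ have $\tau_k>1/N_n$. We can therefore choose $\lceil K_j\rceil$ indices in $\Lambda_j$ with $|k|\le CK_j$ and $\tau_k\le1/N_n$. Add $C_1\delta/N_n$ to each of these $\tau_k$, for every $j$, and call the result $\tau'$. If $C_1\delta\le1$, this raises $p(\cdot,N')$ by at least $cC_1\delta r_n$. For a large constant $C_1$ and small $\delta_0$ we obtain
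\[
p(\tau',N')\ge p(\tau,N)+3\delta r_n,\qquad\tau'/\lambda\in\cT\quad\text{with }\lambda=1+C\delta\le2 .
\]
Then $p(\tau'/\lambda,\lambda N')-\delta r_n\ge(p(\tau,N)+\delta r_n)/\lambda$. By (F1), the value of $\cN$ at this point is at most $\lambda(1+\delta)N=(1-\delta)\lambda N'$. Hence $(\tau'/\lambda,\lambda N')$ is $(-\delta)$-admissible, and $V(-\delta)\ge(1-C\delta)V(\delta)$. \hfill$\Box$

\medskip
The next two lemmas concern matrices of the form
\[
Z=S^{-1/2}\mathbf FT^{1/2}=\sum_{t=1}^n\sum_{j=1}^mu_tv_{tj}^\top ,
\]
where $S$ is deterministic and positive definite, $T$ is diagonal, and $\mathbf F$ has at most $n^C$ columns. Here $u_t$ is the $t$th column of $S^{-1/2}$, and $v_{tj}$ has entries $\tau_k^{1/2}\varphi_k(\mathbf X_t)$ for $k\in\Lambda_j$ and zeros elsewhere. The summands $Z_i=u_tv_{tj}^\top$, indexed by $i=(t,j)$, are independent and centered. With $B=S^{-1}$ we have $\sum_tu_tu_t^\top=B$ and $\sum_jEv_{tj}v_{tj}^\top=T$. Consequently, for deterministic $Q$,
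\begin{equation}\label{sep}
\sum_iEZ_i^\top QZ_i=\tr(BQ)\,T,\qquad\sum_iEZ_iQZ_i^\top=\tr(TQ)\,B .
\end{equation}
Define
\[
\eta_0^2=\|B\|\|T\|,\quad\eta_1^2=\|T\|\tr B,\quad\eta_2^2=\|B\|\tr T,\quad\rho^2=2\max_tB_{tt}\max_j\sum_{k\in\Lambda_j}\tau_k ,
\]
and $\eta=\max(\eta_1,\eta_2)$. Then $\|Z_i\|\le\rho$, $\eta_0\le\min(\eta_1,\eta_2)$ and $\rho^2\le2\eta_2^2$.

\begin{lemma}\label{norm}
With high probability, $\|Z\|\le C\ell(\eta+\rho)$ and
\begin{align*}
\|Z^\top Z-(\tr B)T\|&\le C\ell^2(\eta+\rho)(\eta_2+\rho),\\
\|ZZ^\top-(\tr T)B\|&\le C\ell^2(\eta+\rho)(\eta_1+\rho).
\end{align*}
\end{lemma}

\textbf{Proof:} We use the matrix Bernstein inequality [Tropp (2012), Theorem 1.6] in the following form. Let $M_i$ be independent centered matrices of dimensions at most $n^C$ with $\|M_i\|\le R$, and let $v^2$ bound both $\|\sum EM_iM_i^\top\|$ and $\|\sum EM_i^\top M_i\|$. Then $\|\sum M_i\|\le C\ell(v+R)$ with high probability.

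This gives the bound on $\|Z\|$. Applied to $Z$ as a vector it gives $\|Z\|_F\le C\ell((\tr B\tr T)^{1/2}+\rho)$, and hence $\eta_0\|Z\|_F\le C\ell\,\eta_2(\eta+\rho)$.

Let $Z'=\sum Z_i'$ be an independent copy of $Z$. The sums $\sum_i(Z_i^\top Z_i-EZ_i^\top Z_i)$ and $\sum_iZ_i'^\top Z_i$ have $R\le\rho^2$ and $v\le\rho\eta$. So their norms are at most $C\ell\rho(\eta+\rho)$.

Conditionally on $Z'$, the sum $Z'^\top Z=\sum_iZ'^\top Z_i$ has $R\le\rho\|Z'\|$. By \eqref{sep} it has $v\le\max(\eta_2\|Z'\|,\eta_0\|Z'\|_F)$. Thus $\|Z'^\top Z\|\le C\ell^2(\eta+\rho)(\eta_2+\rho)$ with high probability, and the same bound holds for $\sum_{i\ne i'}Z_i'^\top Z_{i'}$.

The decoupling inequality of de la Pe\~na and Montgomery-Smith (1995, Theorem 1) gives, with a universal constant $C$,
\[
\Pr\Big(\Big\|\sum_{i\ne i'}Z_i^\top Z_{i'}\Big\|\ge x\Big)\le C\Pr\Big(C\Big\|\sum_{i\ne i'}Z_i'^\top Z_{i'}\Big\|\ge x\Big).
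\]
This proves the bound for $Z^\top Z$. The argument used only \eqref{sep} and $\|Z_i\|_F\le\rho$, so it also applies to $Z^\top$. \hfill$\Box$

\begin{lemma}\label{stein}
Let $G^{(1)}=(\Id+Z^\top Z)^{-1}$, $G^{(2)}=(\Id+ZZ^\top)^{-1}$, $x=E\tr TG^{(1)}$ and $y=E\tr BG^{(2)}$. If $\rho\le1/2$, then
\[
\|(\Id+yT)EG^{(1)}-\Id\|\le\epsilon,\qquad\|(\Id+xB)EG^{(2)}-\Id\|\le\epsilon,
\]
where $\epsilon=5\rho\eta^2+4\eta_0\eta^2+2\eta_0^2$.
\end{lemma}

\textbf{Proof:} Regard the $v_{tj}$ and the $u_t$ as elements of the two summands of a direct sum, and extend $T$ and $B$ by zero. The matrices $A_i=v_{tj}u_t^\top-u_tv_{tj}^\top$ are independent, centered and antisymmetric. They satisfy $\|A_i\|\le\rho$ and $\|\sum_iEA_i^\top A_i\|=\eta^2$. Put $A=\sum A_i$, $G=(\Id+A)^{-1}$ and $G_i=(\Id+A-A_i)^{-1}$. These inverses have norm at most one, the diagonal blocks of $G$ are $G^{(1)}$ and $G^{(2)}$, and
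\[
G_i-G=GA_iG_i .
\]

Let $(A_i')$ be an independent copy of $(A_i)$, and let $a,b$ be unit vectors. Since $G_i$ is independent of $A_i$,
\[
E\|A_iG_ib\|^2=E\|A_i'G_ib\|^2\le2E\|A_i'Gb\|^2+2\rho^2E\|A_iG_ib\|^2 .
\]
Therefore
\begin{equation}\label{cs}
\sum_iE\|A_ia\|^2\le\eta^2,\qquad\sum_iE\|A_i'Gb\|^2\le\eta^2,\qquad\sum_iE\|A_iG_ib\|^2\le4\eta^2 .
\end{equation}

We have $G=G_i-G_iA_iG_i+GA_iG_iA_iG_i$ and $EA_iG_i=0$. Hence
\[
\Id-EG=\sum_iEA_iG=-\sum_iEA_i'G_iA_i'G_i+\sum_iEA_i(GA_iG_i)A_iG_i .
\]
By \eqref{cs} and the Cauchy--Schwarz inequality, the last sum has norm at most $2\rho\eta^2$. Moreover,
\[
A_i'G_iA_i'G_i-A_i'GA_i'G=A_i'(G_i-G)A_i'G+A_i'(G_iA_i'G)A_iG_i .
\]
Both bracketed factors have norm at most $\rho$. So replacing $G_i$ by $G$ in the first sum costs at most $3\rho\eta^2$, again by \eqref{cs}.

For deterministic $Q$, expanding the product gives
\[
-\sum_iEA_i'QA_i'=\tr(BQ)T+\tr(TQ)B-TQ^\top B-BQ^\top T .
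\]
For $Q=G$ the last two terms have norm at most $\eta_0^2$ each. We conclude that
\[
\big\|\Id-EG-E\big[(\tr(BG)T+\tr(TG)B)G\big]\big\|\le5\rho\eta^2+2\eta_0^2 .
\]

Finally, $|\tr B(G_i-G)|\le2\|B\|\|u_t\|\|v_{tj}\|$. The Efron--Stein inequality yields $\operatorname{Var}(\tr BG)\le4\|B\|^2\tr B\tr T$. Thus replacing $\tr(BG)$ by its mean $y$ costs at most $2\|T\|\|B\|(\tr B\tr T)^{1/2}\le2\eta_0\eta^2$. The same holds for $\tr(TG)$ and $x$. Taking diagonal blocks completes the proof. \hfill$\Box$

\begin{lemma}\label{equiv}
Let $S=\Sigma+\nu\Id+c_2\mathbf 1\mathbf 1^\top$ with $c_2\ge0$ and $\nu\le r_n\lel\nu$. Let $\tau$ have at most $n^C$ nonzero entries, with
\begin{equation}\label{flat}
\max_k\tau_k\lel1/N_n,\qquad\sum_{k\in\Lambda_j}\tau_k\lel K_j/N_n\quad\text{for all }j .
\end{equation}
Then there is $y>0$ such that, uniformly in $\tau$,
\[
E\tr W\Gamma(\tau,S)=(1+o(1))P_J(\tau,y),\qquad y=(1+o(1))\,\cN\big(p(\tau,y)+\nu\big).
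\]
\end{lemma}

\textbf{Proof:} By (F1), $B\preceq(r_n/\nu)(\Sigma+r_n\Id)^{-1}$. Hence $\eta\lel1$, $\eta_0^2\lel1/K$ and $\rho^2\lel\Delta_n$. So $\epsilon\le n^{-c}$ in Lemma \ref{stein}. The diagonal entries of the first inequality there give
\[
E\,\Gamma(\tau,S)_{kk}=(1+O(\epsilon))\frac{\tau_k}{1+y\tau_k}\qquad\text{for every }k .
\]
This proves the first assertion and shows that $x=(1+O(\epsilon))p(\tau,y)$.

Multiplying the second inequality by the positive definite matrix $B(\Id+xB)^{-1}$ and taking traces gives $y=(1+O(\epsilon))\tr(S+x\Id)^{-1}$. The rank-one term in $S$ lowers this trace by at most $1/(x+\nu)$. This is negligible relative to $\cN(x+\nu)$, because $(x+\nu)\cN(x+\nu)\ge\nu N_n=K\nu/r_n\to\infty$. By (F1) we may replace $x$ by $p(\tau,y)$. \hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{main}:} Relation \eqref{rate} is part of Lemma \ref{stab}. We prove the upper bound in Steps 1--3 and the lower bound in Steps 4--6.

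\emph{Step 1: the maximal risk of \eqref{gls} is at most $\mathcal B_n(\tau^*)+o(R^*)$.}
Let $\mathcal R(\tau',\tau)$ be the risk of the estimator \eqref{gls}, built from $\tau'$ instead of $\tau^*$, when $\gamma$ is centered with covariance $\operatorname{diag}(\tau)$ and the noise has covariance $S_n$. It is affine in $\tau$ and continuous in $\tau'$, and $\mathcal R(\tau',\tau)\ge\mathcal R(\tau,\tau)=\mathcal B_n(\tau)$. Let $\tau$ belong to the convex set over which $\tau^*$ maximizes, and put $\tau_\lambda=(1-\lambda)\tau^*+\lambda\tau$. Then
\[
\mathcal B_n(\tau^*)\ge\mathcal R(\tau_\lambda,\tau_\lambda)\ge(1-\lambda)\mathcal B_n(\tau^*)+\lambda\mathcal R(\tau_\lambda,\tau).
\]
Dividing by $\lambda$ and letting $\lambda\to0$ gives $\mathcal R(\tau^*,\tau)\le\mathcal B_n(\tau^*)$.

Since $\tau_k^*=\tau_{-k}^*$, we have $\sum_k\tau_k^*\varphi_k(\mathbf x)\varphi_k(\mathbf x')=\sum_k\tau_k^*\cos(2\pi\langle k,\mathbf x-\mathbf x'\rangle)$. So the estimator commutes with translations. As the design is uniform, its risk at $\theta$ equals its risk at $\theta(\cdot+\xi)$ for every $\xi$.

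Fix $\theta\in\Theta$ and average over a uniformly distributed $\xi$. The coefficients of the shifted function $g$ are centered and uncorrelated, with variances $\tau_k=(\gamma_k^2+\gamma_{-k}^2)/2$. This sequence is symmetric and belongs to $\cT$. Given the design, the discarded frequencies add a noise vector whose covariance has norm at most $n\sum_{\|k\|>n^{D_0}}\tau_k$. By (F3) and (F5) this is at most $r_n/\ell$ for large $D_0$, and these frequencies contribute $o(R^*)$ to the loss. Together with the errors and the intercept, the second moment matrix of the noise is thus bounded by $S_n$. The claim follows. Only the first two moments of the errors were used.

\emph{Step 2: an a priori bound.}
Write $\tau=\tau^*$ and restrict all matrices to the support of $\tau$. We show that, with high probability,
\begin{equation}\label{apriori}
\Gamma(\tau,S_n)^{-1}=T^{-1}+\mathbf F^\top S_n^{-1}\mathbf F\succeq\ell^{-C_3}N_n\Id
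\end{equation}
for a constant $C_3$. Let $\alpha_+$ be a constant bounding all $\alpha_j$. Let $U$ contain, for every $j$, those $k\in\Lambda_j$ with $|k|\le K_j\ell^{-6}$ or $\tau_k>\ell^{12\alpha_++6}/N_n$, and let $U^c$ be the rest of the support. By (F3), the $\tau_k$ with $k\in\Lambda_j$ and $|k|>K_j\ell^{-6}$ sum to at most $C\ell^{12\alpha_+}K_j/N_n$. Therefore
\[
\#U\le CK\ell^{-6},\qquad\|T_{U^c}\|\lel1/N_n,\qquad\tr T_{U^c}\lel r_n .
\]

Put $B_0=(S_n+r_n\Id)^{-1}$. Then $B_0\preceq S_n^{-1}$, $\|B_0\|\le1/r_n$ and
\[
N_n\ge\tr B_0\ge\cN(2r_n)-1/r_n\ge N_n/3 .
\]
For $Z=B_0^{1/2}\mathbf F_U$ we have $\eta_1^2=\tr B_0$ and $\rho^2\le2\eta_2^2\le CN_n\ell^{-6}$. Lemma \ref{norm} gives $\mathbf F_U^\top B_0\mathbf F_U\succeq(N_n/4)\Id$. For $Z=B_0^{1/2}\mathbf F_{U^c}T_{U^c}^{1/2}$ we have $\eta\lel1$, and Lemma \ref{norm} gives $\|Z\|\lel1$.

Now let $z=(z_U,z_{U^c})$ and $q=z^\top T^{-1}z+z^\top\mathbf F^\top S_n^{-1}\mathbf Fz$. The bounds above show that
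\[
N_n\|z_{U^c}\|^2\lel q,\qquad\|B_0^{1/2}\mathbf F_{U^c}z_{U^c}\|^2\lel q,\qquad\|B_0^{1/2}\mathbf Fz\|^2\le q .
\]
Hence $N_n\|z_U\|^2\le4\|B_0^{1/2}\mathbf F_Uz_U\|^2\lel q$, which proves \eqref{apriori}.

\emph{Step 3: evaluation of $\mathcal B_n(\tau^*)$.}
Put $\zeta=N_n\ell^{-C_3-1}$ and $\tilde\tau_k=\tau_k/(1+\zeta\tau_k)$. Then $\Gamma(\tilde\tau,S_n)^{-1}=\Gamma(\tau,S_n)^{-1}+\zeta\Id$. On the event \eqref{apriori} this implies
\[
\Gamma(\tau,S_n)\preceq(1+1/\ell)\,\Gamma(\tilde\tau,S_n).
\]
The complement of this event contributes $o(R^*)$, because $\tr W\Gamma\le\tr WT\le Cn$.

The sequence $\tilde\tau$ belongs to $\cT$. It satisfies \eqref{flat}, since $\tilde\tau_k\le1/\zeta$ and $\sum_{k\in\Lambda_j}\tilde\tau_k\le\bar\pi_j(\zeta)$. By Lemma \ref{equiv},
\[
\mathcal B_n(\tau^*)\le(1+o(1))P_J(\tilde\tau,y)+o(R^*),
\]
where $(\tilde\tau,y)$ is $\delta$-admissible for a sequence $\delta\to0$. Lemma \ref{stab} now gives the upper bound.

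\emph{Step 4: construction of a prior.}
Fix a small $\delta>0$. By Lemma \ref{stab} there is a $(-\delta)$-admissible pair $(\tau,N)$ with $N\asymp N_n$ and $P_J(\tau,N)\ge(1-C\delta)V_n(J)$. Define
\[
\tau_k'=\frac{\tau_k}{1+N_n\tau_k/\ell}\quad\text{if }k\in\Lambda_j\text{ and }|k|\le\ell K_j,\qquad\tau_k'=0\quad\text{otherwise}.
\]
By (F2)--(F4), passing from $\tau$ to $\tau'$ changes $p(\cdot,N)$ by $o(r_n)$ and $P_J(\cdot,N)$ by $o(R^*)$. With $\tilde\tau=\tau'/(1+\delta)$ and $\tilde N=(1+\delta)N$ we obtain from (F1) and (F2)
\begin{equation}\label{slack}
\cN(p(\tilde\tau,\tilde N))\le(1-\delta)\tilde N,\qquad P_J(\tilde\tau,\tilde N)\ge(1-C\delta)V_n(J).
\end{equation}
As in Step 3, $\tilde\tau$ satisfies \eqref{flat}.

Lemma \ref{equiv} needs a small amount of white noise, which $\Sigma$ may lack. We create it with the signal. Choose sets $Q_j\subset\Lambda_j$ of $\lceil\ell^6K_j\rceil$ indices with $\ell K_j<|k|\le C\ell^6K_j$. Put $Q=\bigcup_jQ_j$ and $\nu=r_n\ell^{-12\alpha_+-1}$. The prior has $\theta_0=0$ and independent centered normal coefficients $\gamma_k$, with variance $\nu/\#Q$ for $k\in Q$ and $\tilde\tau_k$ for $k\notin Q$.

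Under this prior $\sum_{k\in\Lambda_j}a_k\gamma_k^2$ is a weighted chi-square sum. Its mean is at most $(1+\delta)^{-1}+C/\ell$, and its weights are $\lel1/K_j\le n^{-c}$. For such a sum with mean at most one and weights at most $\lambda$, the probability of exceeding the mean by $2\sqrt{\lambda x}+2\lambda x$ is at most $e^{-x}$ [Laurent and Massart (2000), Lemma 1]. Since $m\le n$, the prior probability of $\theta\notin\Theta$ is at most $\exp(-n^c)$.

Projecting an estimator onto the closed convex set of admissible components does not increase its loss on $\Theta$. After this projection its loss has second moment at most $Cn^2$ under the prior. By the Cauchy--Schwarz inequality, $R_n(J)$ is therefore at least the Bayes risk minus $o(R^*)$.

\emph{Step 5: the frequencies in $Q$ act as white noise.}
Let $S=\Sigma+\nu\Id$, $T_Q=(\nu/\#Q)\Id$ and $Z=S^{-1/2}\mathbf F_QT_Q^{1/2}$. By (F1),
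\[
\eta_1^2=\frac{\nu\cN(\nu)}{\#Q}\le\frac K{\#Q}\le\ell^{-6},\qquad\eta_2^2\le1,\qquad\rho^2\le C\Delta_n .
\]
Lemma \ref{norm} gives $\|ZZ^\top-\nu S^{-1}\|\le C/\ell$ with high probability. On this event
\[
\Sigma+\mathbf F_QT_Q\mathbf F_Q^\top=S^{1/2}(\Id-\nu S^{-1}+ZZ^\top)S^{1/2}\succeq(1-C/\ell)S .
\]
Given the design, the left-hand side is the covariance of the Gaussian noise in the linear model for the coefficients outside $Q$. Their posterior covariance is thus at least $(1-C/\ell)\Gamma(\tilde\tau,S)$. Hence the Bayes risk is at least $(1-o(1))E\tr W\Gamma(\tilde\tau,S)-o(R^*)$.

\emph{Step 6: evaluation of the Bayes risk.}
By Lemma \ref{equiv}, the last expectation equals $(1+o(1))P_J(\tilde\tau,y)$ with $y\le(1+o(1))\cN(p(\tilde\tau,y))$. Suppose that $y=\lambda\tilde N$ with $\lambda\ge1$. Then $p(\tilde\tau,y)\ge p(\tilde\tau,\tilde N)/\lambda$, and (F1) and \eqref{slack} give
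\[
y\le(1+o(1))\lambda\,\cN(p(\tilde\tau,\tilde N))\le(1+o(1))(1-\delta)y ,
\]
which is impossible. So $y<\tilde N$, and $P_J(\tilde\tau,y)\ge(1-C\delta)V_n(J)$ by \eqref{slack}. As $\delta$ was arbitrary, the theorem is proved. \hfill$\Box$

\medskip
\textbf{Proof of Corollary \ref{dec}:} Put $\bar\pi=\sum_j\bar\pi_j$. The function $N\bar\pi(N)$ increases strictly from $0$ to $\infty$. As for \eqref{Nn}, the ratio $\cN(\bar\pi(N))/N$ therefore decreases strictly, and $N^*$ is well defined. Every $0$-admissible pair has $N\ge\cN(\bar\pi(N))$, and so $N\ge N^*$. This gives the upper bound.

The prior attaining $\bar\pi(N^*)$ is $0$-admissible together with $N^*$, and $N^*\le N^\circ$. Lemma \ref{stab} and its proof thus show that $N^*\asymp N_n$ and $\bar\pi(N^*)\asymp r_n$.

Now let $\tau$ attain $\pi_j(N^*)$ on $\Lambda_j$ for $j\in J$, and $\bar\pi_j(N^*)$ for $j\notin J$. In case (A), $p(\tau,N^*)\ge\bar\pi(N^*)-o(r_n)$. In case (B), $\cN(\delta r_n)\sim N^*$ for each fixed $\delta>0$. In both cases $(\tau,N^*)$ is $\delta$-admissible for each fixed $\delta>0$ and large $n$. Lemma \ref{stab}(iii) completes the proof. \hfill$\Box$

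\begin{lemma}\label{szego}
For stationary errors with spectral density $f$ we have $[(\Sigma+r\Id)^{-1}]_{tt}\le\cI(r)$. For ARMA errors, $\cN(r)\sim n\cI(r)$ along every sequence of values $r$ with $r\cN(r)\to\infty$.
\end{lemma}

\textbf{Proof:} The diagonal entry equals $\max_z\{2\operatorname{Re}z_t-z^*(\Sigma+r\Id)z\}$. This is the maximum of
\[
\mathcal Q(u)=\frac1{2\pi}\int_{-\pi}^\pi\big(2\operatorname{Re}u-|u|^2(f+r)\big)\,d\lambda
\]
over trigonometric polynomials $u$ with frequencies in $\{1-t,\dots,n-t\}$. Maximizing pointwise gives $\mathcal Q\le\cI(r)$.

For the second assertion we may assume that $r\to r_\infty\in[0,\infty]$. If $r_\infty=\infty$, Jensen's inequality shows that $\cN(r)$ and $n\cI(r)$ both lie between $n/(C+r)$ and $n/r$. Otherwise it suffices to find polynomials of degree $o(n)$ for which $\mathcal Q(u)/\cI(r)$ is arbitrarily close to one, since they are available for all but $o(n)$ values of $t$. If $f+r_\infty$ has no zero, take a fixed polynomial uniformly close to $1/(f+r_\infty)$.

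There remains the case $r\to0$, $\mu\ge1$. Put $h=r^{1/(2\mu)}$. Then $nh\to\infty$, because $r\cN(r)\le nr\cI(r)\le Cnh$. Choose real Schwartz functions $\chi_i$ with compactly supported Fourier transforms, and set
\[
u(\lambda)=\frac1r\sum_i\sum_{l\in\mathbb Z}\chi_i\Big(\frac{\lambda-\omega_i+2\pi l}h\Big).
\]
By Poisson summation, $u$ is a trigonometric polynomial of degree $O(1/h)=o(n)$. We have $f(\lambda)\le C|\lambda-\omega_i|^{2\mu}$, and products of different translates are negligible by rapid decay. Dominated convergence gives
\[
\frac rh\,\mathcal Q(u)\to\frac1{2\pi}\sum_i\int_{\mathbb R}\big(2\chi_i(x)-\chi_i(x)^2(1+c_i|x|^{2\mu})\big)\,dx .
\]
Such $\chi_i$ are dense in $L^2((1+|x|^{2\mu})dx)$. So the supremum of the limit is $(2\pi)^{-1}\sum_i\int(1+c_i|x|^{2\mu})^{-1}dx=A$, and \eqref{regvar} finishes the proof. \hfill$\Box$

\medskip
\textbf{Proof of Lemma \ref{suff}:} Jensen's inequality gives $\cN(r)\ge n/(C+r)$. At $N=n/(C+m)\ge1$ we have $r(N)\le m$, and hence $\cN(r(N))\ge N$. So $N_n\ge n/(C+m)$. Put $\bar r=\max_jK_j/N_n$, which is at most $r_n$ and at most a negative power of $n$. In case (A) we may take $c\le1$, and Lemma \ref{szego} gives
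\[
\Delta_n\le\bar r\,\cI(\bar r)\le\frac1{2\pi}\int_{-\pi}^\pi(\bar r/f)^c\,d\lambda\le C\bar r^{\,c}.
\]
In case (B), $\Delta_n\le\bar r/r_n=1/m$. \hfill$\Box$

\medskip
\textbf{Proof of Corollary \ref{many}:} Assumption \ref{A2} holds by Lemma \ref{suff}. By passing to subsequences we may assume that $m\to\infty$ or that $m$ is bounded. In the first case Corollary \ref{dec}(A) applies. In the second case $\Sigma=\sigma^2\Id$ and $r_n\to0$, so Corollary \ref{dec}(B) applies. Thus $R_n(j)\sim P(N^*)^{-2s/(2\alpha+1)}$.

The equation in the corollary can be written as
\begin{equation}\label{fp}
m\bar PN^{1-\varrho}=r\cN(r),\qquad r=m\bar PN^{-\varrho}.
\end{equation}
By (F1), $N^*$ satisfies it up to a factor $1+o(1)$. The left-hand side is a positive power of $N$, and the right-hand side is nonincreasing in $N$. So $N^*$ is asymptotically equal to the solution. \hfill$\Box$

\medskip
\textbf{Proof of Theorems \ref{arma} and \ref{hetero}:} Assumption \ref{A2} holds by Lemma \ref{suff}(A), also in the oracle model. Lemma \ref{szego} applies whenever $r\asymp r_n$. Together with \eqref{regvar} it gives
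\begin{equation}\label{Keq}
K=r_n\cN(r_n)\asymp n\min\{r_n^{1/(2\mu)},1\}.
\end{equation}
In Theorem \ref{hetero} we have $K\asymp N_n^{1/(2\alpha_*+1)}$ and $r_n\asymp K^{-2\alpha_*}$. So $K\asymp n^{\mu/(\mu+\alpha_*)}$, and \eqref{rate} yields the stated rate. The function $\alpha\mapsto(2\alpha+1)/(\mu+\alpha)$ is strictly increasing for $\mu\ge1$, which proves the last assertion. We turn to Theorem \ref{arma}.

(1) Insert $K=mK_1$ and $r_n=mK_1^{-2\alpha}$ in \eqref{Keq}. This gives
\[
K_1\asymp\min\big\{(n^{2\mu}/m^{2\mu-1})^{1/(2\mu+2\alpha)},\ n/m\big\},
\]
and $R_n(j)\asymp K_1^{-2s}$ by \eqref{rate}.

(2) Argue as for Corollary \ref{many}, with $n\cI$ in place of $\cN$ in \eqref{fp}. For bounded $m$ and $\mu=1/2$, condition (B) of Corollary \ref{dec} follows from Lemma \ref{szego}. The value $r=m\bar PN^{-\varrho}$ satisfies $r\,\cI(r)^\varrho=\bar Pm/n^\varrho$, and the left-hand side increases from $0$ to $\infty$. So $r\to0$ in the first special case and $r\to\infty$ in the second. The formulas follow from \eqref{regvar} and from $\cI(r)\sim1/r$ as $r\to\infty$, respectively.

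(3) Let $\mu=1/2$. By (2), the ratio $R_n(j)/R_n^{or}(j)$ is asymptotic to $(\cI(0)/\cI(r))^{2s/(2\alpha+1)}$. This tends to one exactly when $r\to0$, that is, when $m=o(n^\varrho)$. If $\mu\ge1$ and $m\to\infty$ along a subsequence, the ratio is unbounded by (1).

It remains to treat $\mu\ge1$ and bounded $m\ge2$. Then the quantities $N_n$ and $r_n$ have the same orders in the oracle model and in the full model. Let $(\tau,N)$ be an asymptotically optimal $0$-admissible pair in the oracle model, so that $N\asymp N_n$. By Lemma \ref{szego} and \eqref{regvar},
\[
\cN(\lambda r_n)\sim\lambda^{1/(2\mu)-1}N_n\qquad\text{locally uniformly in }\lambda>0 .
\]
Together with admissibility and (F4) this shows that $p(\tau,N)\asymp r_n$. Extend $\tau$ by $\tau^\circ$ on a second component. This raises $p(\cdot,N)$ by at least $cr_n$, and so lowers $\cN(p)$ by a constant factor. Since $p$ decreases in $N$, the extended prior is $0$-admissible with $(1-c_4)N$ for some constant $c_4>0$.

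With $x_k=\tau_k/(1+N\tau_k)$ we have
\[
\frac{\tau_k}{1+(1-c_4)N\tau_k}=\frac{x_k}{1-c_4Nx_k}\ge x_k+c_4Nx_k^2 .
\]
By (F3), at least half of $\sum_{k\in\Lambda_j}w_kx_k\asymp R^*$ comes from indices with $|k|\le CK_j$. The weights of these indices sum to at most $CN_nR^*$. The Cauchy--Schwarz inequality gives $N\sum_{k\in\Lambda_j}w_kx_k^2\ge cR^*$. Hence $\liminf R_n(j)/R_n^{or}(j)>1$.

(4) By Corollary \ref{dec}(A), $\sum_jR_n(j)\sim m\pi_1(N^*)$. Suppose that the assertion fails. Then, along a subsequence, there are $0$-admissible pairs with $P_{\{1,\dots,m\}}(\tau,N)\sim m\pi_1(N^*)$. Since $N\ge N^*$, this forces $N\sim N^*$. Both $p$ and $P_{\{1,\dots,m\}}$ are concave in $\tau$. After averaging over the components we may therefore assume that $\tau$ is the same on every $\Lambda_j$.

Under the conditions in (4), either $\mu\ge1$ or $r_n$ is bounded away from zero. In both cases Lemma \ref{szego} gives $\liminf\cN((1-\delta)r)/\cN(r)>1$ for each fixed $\delta\in(0,1)$ and $r\asymp r_n$. Admissibility and $N\sim N^*$ then force $p(\tau,N)\sim m\bar\pi_1(N)$. So $\tau$ asymptotically attains both $\pi_1(N)$ and $\bar\pi_1(N)$.

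Put $z_k=N\tau_k/(1+N\tau_k)$. For every real $z$,
\[
(1-z)^2\tau_k+\frac{z^2}N=\frac{\tau_k}{1+N\tau_k}+\Big(\tau_k+\frac1N\Big)(z-z_k)^2 .
\]
Insert the two Pinsker filters $z^*_k$ and $\bar z^*_k$, whose maximal risks are $\pi_1(N)$ and $\bar\pi_1(N)$. Summing over $\Lambda_1$, with weights $w_k$ in the first case, we obtain
\[
\sum_kw_k(z_k^*-z_k)^2=o(K_1^{2\beta+1}),\qquad\sum_k(\bar z_k^*-z_k)^2=o(K_1).
\]
As functions of $x=k/K_1$, the two filters converge along a further subsequence to $(1-|x/M|^s)_+$ and $(1-|x/\bar M|^\alpha)_+$ for some $M,\bar M\in(0,\infty)$. The last display shows that these limits coincide almost everywhere. This is impossible, because $\alpha=s+\beta>s$. \hfill$\Box$

\end{document}
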